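\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{Generic decompounding on compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of a compound Poisson process at a fixed time is shown to determine a generic jump density up to a critical mean number of jumps, and not beyond. Uniformly over all compact connected Lie groups, this number is of the order of the square root of the least dimension of a nontrivial representation. It is computed exactly for the classical groups of large rank. The proof rests on an inequality of Littlewood type for idempotents on these groups. For axially symmetric scattering on $SO(3)$, uniqueness is shown to hold exactly below optical thickness $6$.
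\end{abstract}

\section{Introduction}
The subject of this paper is a question of uniqueness in nonparametric estimation. Let $G$ be a nontrivial compact connected Lie group. Take \textit{i.i.d.} random elements $X_1,X_2,\ldots$ of $G$ with density $p$, and an independent Poisson process $N$ of known parameter $\lambda$. These define the compound Poisson process
$$
Y(t)=X_1X_2\cdots X_{N(t)}.
$$
Decompounding is the recovery of $p$ from independent, possibly noisy, copies of $Y(T)$. Said, Lageman, Le Bihan and Manton~\cite{sllm} carry it out under the hypothesis that $X_1$ and $X_1^{-1}$ have the same law. This hypothesis selects a branch of the matrix logarithm, but only a nowhere dense set of densities satisfies it. We ask what happens for a \textit{typical} density. Up to which value of the intensity $\tau=\lambda T$ is it determined by the law of $Y(T)$, and how does this value depend on the group?

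On the real line, continuity of the characteristic function selects the logarithm and decompounding is possible at every intensity~\cite{egs}. On the circle this is no longer so. Nickl and S\"ohl~\cite{ns} work under the condition $\tau<\pi$ and show that it is sharp if all jump distributions are to be identified. The ambiguity on the circle is described further by Hasebe and Huang~\cite{hh}. Kennerland~\cite{ke} extends the estimates of~\cite{sllm} to compact symmetric spaces and obtains their rates of convergence. For finite Markov chains, open sets of models with non-identifiable rates are found in~\cite{cfr}. We know of no earlier study of the generic question on Lie groups.

We show that there is a critical intensity $\tau_*(G)$. Below it, an explicit dense open set of continuous densities is identifiable. Above it, a nonempty open set is not. Let $D(G)$ be the least dimension of a nontrivial irreducible representation of $G$. Our main result, Theorem~\ref{th:main}, states that
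$$
c\sqrt{D(G)}\;\le\;\tau_*(G)\;\le\;4\sqrt{D(G)}
$$
with an absolute constant $c>0$. It also gives the exact value for the classical groups of large rank. For example,
$$
\tau_*(SU(n))=2\sqrt\pi\,\frac{\Gamma(n+1)}{\Gamma(n+\frac12)}\sim2\sqrt{\pi n}
$$
for large $n$. Thus a typical density can be recovered through an arbitrarily large mean number of jumps, provided the group is far enough from being commutative.

The difficulty is the lower bound, since an ambiguity may involve any number of representations, of any dimensions. It leads to a problem of independent interest in harmonic analysis. On the circle, a convolution idempotent of rank $R$ has $L^1$ norm at least $c\log R$. This is Littlewood's conjecture, proved in~\cite{ko,mps}. Theorem~\ref{th:idem} shows that on semisimple groups whose factors have large rank the norm is at least $R^{1/2-o(1)}$, up to a ceiling depending on the group. The exponent $1/2$ is optimal and the idempotent need not be central.

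Two ideas of the proof come from earlier work. Green and Sanders~\cite{gs} study idempotents on abelian groups through sets of small doubling. Ellis, Kindler, Lifshitz and Minzer~\cite{eklm} combine hypercontractivity with the growth of dimensions of representations. Their mixing results concern sets which are not too small in terms of the rank. The doubling estimates of Machado~\cite{ma} concern small sets, with constants depending on the dimension. We need a bound which is uniform in both the measure and the group, and prove one in Proposition~\ref{prop:approx}.

Section~\ref{sec:char} gives estimates for representations of groups of large rank. Section~\ref{sec:idem} applies them to approximate subgroups and idempotents. In Section~\ref{sec:dec} we define and evaluate the critical intensity. Section~\ref{sec:so3} turns to $SO(3)$ and multiple scattering.

\section{Characteristic functions on groups of large rank}\label{sec:char}
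We keep the notation of~\cite{sllm}. The normalized Haar measure is $\mu$. For $\delta\in\Irr(G)$, the unitary representation $U^\delta$ acts on a space $V_\delta$ of dimension $d_\delta$, and $\delta_0$ is the unit representation. We identify $\delta$ with its highest weight and write $\rho$ for the half sum of positive roots. For $f\in L^1(G)$, and likewise for a measure, put
$$
\phi_f(\delta)=\int f(g)U^\delta(g)\,d\mu(g).
$$
Then $\phi_{f*h}=\phi_f\phi_h$. The operator norm of $\phi_f(\delta)$ is at most $\|f\|_1$, and tends to $0$ as $\delta\to\infty$ by the Riemann-Lebesgue lemma. With $|\cdot|$ the Euclidean matrix norm, we have for $f\in L^2(G)$
\begin{equation}\label{eq:pw}
f=\sum_\delta d_\delta\tr\big(\phi_f(\delta)(U^\delta)^\dagger\big),\qquad
\|f\|_2^2=\sum_\delta d_\delta|\phi_f(\delta)|^2.
\end{equation}
The letter $C$ stands for absolute constants, not always the same.

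When $G$ is semisimple we give it the metric defined by the Killing form. The matrix elements of $U^\delta$ are eigenfunctions of $-\Delta$ with eigenvalue $c_\delta=\langle\delta,\delta+2\rho\rangle$. Let $P_\kappa$ be the orthogonal projection on the span of those with $c_\delta\le\kappa$. The following is a known consequence of curvature.

\begin{proposition}\label{prop:hyper}
If $G$ is semisimple then $\|P_\kappa f\|_2\le9^\kappa\|f\|_{4/3}$. If moreover $f=P_\kappa f$ then $\|f\|_2\le81^\kappa\|f\|_1$.
\end{proposition}
\begin{proof}
The Ricci curvature is $1/4$. By the theorems of Bakry-\'Emery and Gross~\cite[Ch.~5]{bgl}, $e^{t\Delta}$ is a contraction from $L^2$ to $L^4$ when $e^{t/2}=3$. Hence $\|P_\kappa f\|_4\le9^\kappa\|f\|_2$. The first claim follows by duality, and the second from $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$.
\end{proof}

Say that $G$ has \textit{min-rank at least $r$} if it is semisimple and each simple ideal of its Lie algebra has rank at least $r$. For $r\ge9$ these ideals are classical. The next proposition is a version of the dimension bounds of~\cite{eklm}.

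\begin{proposition}\label{prop:dim}
If $r$ is large enough and $G$ has min-rank at least $r$, then
$$
\log d_\delta\ge\tfrac1{12}\min(c_\delta,\sqrt r)\log r\qquad\text{for all }\delta\in\Irr(G).
$$
\end{proposition}
\begin{proof}
Both $\log d_\delta$ and $c_\delta$ add over simple factors, so we may take $G$ simple of rank $r$ and $\delta\ne\delta_0$. Write $\delta$ in the usual coordinates. For $SU(n)$, normalize them by $\delta_{\lceil n/2\rceil}=0$. Put $\ell=\sum|\delta_i|$. The squared Killing norm of a weight is at most $1/(2r)$ times its squared Euclidean norm, the two forms being proportional on the span of the roots. The coordinates of $2\rho$ are at most $2r$ in modulus. Therefore
\begin{equation}\label{eq:cas}
c_\delta\le\ell+\ell^2/(2r).
\end{equation}
Let $m=\lfloor r/2\rfloor$ and $k=\min(\lceil\ell/2\rceil,\lceil\sqrt r\rceil)$. We claim that $d_\delta\ge\binom mk$.

A partition with at most $n/2$ rows and at least $k$ boxes has at least $\binom{\lfloor n/2\rfloor}k$ semistandard tableaux with entries at most $n$. Indeed, remove $k$ boxes so as to leave a partition and fill that partition with its row numbers. Then fill the removed boxes, in reading order, with any $k$ increasing letters greater than $n/2$.

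For $SU(n)$ we may suppose by duality that the positive part $\delta^+$ has at least $\ell/2$ boxes. Since $\delta-\delta^+$ is dominant, Weyl's dimension formula gives $d_\delta\ge d_{\delta^+}$, and the claim follows. In the other types, if $\delta$ has at most $r/2$ nonzero coordinates then it is a partition, and $V_\delta$ contains the $\mathfrak{gl}_r$-module of highest weight $\delta$. If it has more, its Weyl orbit has at least $2^m$ elements. This proves the claim.

For large $r$ we obtain $d_\delta\ge(m/k)^k\ge r^{k/3}$. Finally (\ref{eq:cas}) gives $4k\ge\min(c_\delta,\sqrt r)$.
\end{proof}

We also need to know that certain elements of order four fix few vectors. General character estimates for classical groups are the subject of~\cite{ce}, but our case has a direct proof. Let $Sp(n)$ be the group of unitary $n\times n$ quaternionic matrices. Fix an integer $b\ge1$ with $n\ge9b^4$, and cut the coordinates into $b$ blocks, each of size at least $n/(2b)$. Let $S$ be the torus of matrices acting on each block by a complex scalar, and let $E=\{s\in S:s^4=e\}$.

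\begin{proposition}\label{prop:fixed}
Let $\theta(\delta)=\dim V_\delta^E/d_\delta$ for $\delta\in\Irr(Sp(n))$.
\begin{enumerate}
\item If $\delta\ne\delta_0$ then $\theta(\delta)\le3/4$.
\item If $c_\delta>18b^4$ then $\theta(\delta)\le3(3/4)^b$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Every element of $Sp(m)$ is conjugate to a complex diagonal matrix $t=(-\mathtt jI)(\mathtt jt)$. Both factors are diagonal with imaginary unit quaternions as entries, so both are conjugate to $iI$. Thus every element is a product of two conjugates of $iI$. A compact connected Lie group has a dense subgroup with two generators~\cite{au}. In a nontrivial irreducible representation $V$ of $Sp(m)$, some four conjugates of $iI$ therefore have no common nonzero fixed vector. Hence
\begin{equation}\label{eq:34}
\dim V^{iI}\le\tfrac34\dim V.
\end{equation}
Take $m=n$ and note that $iI\in E$.

2. Put $l=3b^2\le n/2$. By (\ref{eq:cas}) the partition $\delta$ has more than $l^2$ boxes. It thus contains a partition $\gamma$ which is a row or a column of length $l$. Let $Sp(m)$ be the subgroup corresponding to one block. We first show that
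\begin{equation}\label{eq:mono}
\dim V_\delta^{Sp(m)}/d_\delta\le\dim V_\gamma^{Sp(m)}/d_\gamma\le2e^{-b}.
\end{equation}
By Zhelobenko's branching rule~\cite{mo}, $d_\delta$ is the cardinality of the set $\mathcal G_\delta$ of symplectic Gelfand-Tsetlin patterns with top row $\delta$. These are arrays of nonnegative integers subject to interlacing inequalities. The subset $\mathcal G^0_\delta$ where the row belonging to $Sp(m)$ vanishes has cardinality $\dim V_\delta^{Sp(m)}$. Given one pattern in $\mathcal G_\delta^0$ and one in $\mathcal G_\gamma$, their entrywise maximum is in $\mathcal G_\delta$ and their minimum is in $\mathcal G_\gamma^0$. Daykin's inequality~\cite{da} states that $|A||B|\le|A\vee B||A\wedge B|$ for finite subsets of a distributive lattice. It gives the first half of (\ref{eq:mono}). See~\cite{cp} for this kind of argument with tableaux.

For a row, $V_\gamma=\mathrm{Sym}^l\C^{2n}$ has invariants $\mathrm{Sym}^l\C^{2n-2m}$. The ratio of dimensions is at most $(1-2m/(3n))^l\le e^{-b}$. For a column, $V_\gamma=\Lambda^l\C^{2n}\ominus\Lambda^{l-2}\C^{2n}$ has dimension at least $\frac12\binom{2n}l$. The invariants of $\Lambda\C^{2m}$ consist of one line in each even degree, so those of $V_\gamma$ have dimension $\binom{2n-2m}l-\binom{2n-2m}{l-2m-2}$. The ratio is at most $2(1-m/n)^l\le2e^{-b}$. This proves (\ref{eq:mono}).

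Now decompose $V_\delta$ under the product of the $b$ block subgroups. The summands on which some block acts trivially make up a proportion at most $2be^{-b}\le2(3/4)^b$ of the dimension. In any other summand, $E$ fixes a proportion at most $(3/4)^b$, by (\ref{eq:34}).
\end{proof}

\section{Approximate subgroups and idempotents}\label{sec:idem}
By an \textit{$L$-approximate subgroup} we mean a symmetric open neighborhood $H$ of $e$ such that $H^2$ is covered by at most $L$ left translates of $H$. Then $H^k$ is covered by $L^{k-1}$ translates.

This notion behaves well under a continuous homomorphism $\iota:G'\to G$. Let $B=\iota^{-1}(H^2)$. The preimage of a left translate of $H$ lies in a left translate of $B$. Consequently
\begin{equation}\label{eq:pull}
B^k\text{ is covered by }L^{2k-1}\text{ left translates of }B.
\end{equation}
We will show that approximate subgroups are large when the rank is large. Proposition~\ref{prop:test} reduces this to finding a suitable conjugate invariant probability $\nu$. Recall that such a $\nu$ has $\phi_\nu(\delta)=a_\delta I$ for some scalars $a_\delta$.

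\begin{proposition}\label{prop:test}
Let $G$ be semisimple and $H$ an $L$-approximate subgroup. Suppose $\nu$ is conjugate invariant, $\nu(H^4)\ge\eta$, and $|a_\delta|\le\eta/(2L^2)$ whenever $c_\delta>\kappa$. Then
$$
\mu(H)\ge\big(9^{-\kappa}\eta/(2L^2)\big)^4.
$$
\end{proposition}
\begin{proof}
We have $\langle\nu*1_H,1_{H^5}\rangle\ge\eta\mu(H)$ and $\mu(H^5)\le L^4\mu(H)$. By the Cauchy-Schwarz inequality and Proposition~\ref{prop:hyper},
$$
\frac\eta{L^2}\mu(H)^{1/2}\le\|\nu*1_H\|_2\le9^\kappa\mu(H)^{3/4}+\frac\eta{2L^2}\mu(H)^{1/2}.
$$
The claim follows, as $\mu(H)>0$.
\end{proof}

The measure $\nu$ will be carried by elements of finite order. The point is that a power map on a torus expands volume locally, but cannot greatly expand an approximate subgroup. A dual use of dilations in $\Z^d$ appears in~\cite{gmt}.

\begin{proposition}\label{prop:approx}
There is an absolute constant $C_1$ with the following property. Let $L\ge3$ and let $G$ have min-rank at least $r\ge C_1\log^{10}L$. Then every $L$-approximate subgroup $H$ of $G$ satisfies
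$$
\mu(H)\ge\exp(-C_1\log^5L).
$$
\end{proposition}
\begin{proof}
Taking the preimage of $H$ in the universal cover changes neither $L$ nor the measure. So we assume $G$ simply connected.

Suppose first that $G$ is a product of symplectic groups. Let $b=\lceil40\log L\rceil$. Let $S$ and $E$ be the products, over the factors of $G$, of the subgroups in Proposition~\ref{prop:fixed}. Fix $x\in G$ and put $B=\{s\in S:xsx^{-1}\in H^2\}$. The map $s\mapsto s^4$ preserves the Haar measure $\mu_S$ and sends $BE$ into $B^4$. By (\ref{eq:pull}), $\mu_S(BE)\le L^7\mu_S(B)$. Each point of $BE$ belongs to at most $|E\cap B^2|$ of the sets $B\epsilon$, $\epsilon\in E$. Hence
$$
|E|\,\mu_S(B)\le|E\cap B^2|\,L^7\mu_S(B).
$$
As $B$ is open and nonempty, $|E\cap B^2|\ge L^{-7}|E|$.

Let $\nu$ be the law of $x\epsilon x^{-1}$, for $x\in G$ and $\epsilon\in E$ independent and uniform. We have shown that $\nu(H^4)\ge L^{-7}$. If $\delta$ is the tensor product of representations $\delta^{(i)}$ of the factors, then $a_\delta=\prod_i\theta(\delta^{(i)})$. When $c_\delta>18b^5$, either some $c_{\delta^{(i)}}$ exceeds $18b^4$ or more than $b$ of the $\delta^{(i)}$ are nontrivial. In both cases $a_\delta\le3(3/4)^b\le L^{-9}/2$. Proposition~\ref{prop:test} gives $\mu(H)\ge\exp(-C\log^5L)$.

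To reach the other groups, call $\iota:G'\to G$ spherical if $\iota(G')$ fixes at most a line in each $V_\delta$. The identity and the standard maps
$$
Sp(n)\to SU(2n),\qquad Sp(n)\to SU(2n+1),
$$
$$
SU(2n+1)\to Spin(4n+2),\qquad Spin(n-1)\to Spin(n)
$$
are spherical~\cite{kr}. So are direct products of spherical maps. Thus $G$ is reached from a product of symplectic groups in at most five spherical steps, through groups of min-rank at least $r/3$.

Consider one step $\iota:G'\to G$. Suppose all $L^3$-approximate subgroups of $G'$ have measure at least $\eta=\exp(-C\log^5L)$. Let $\nu$ be the law of $x\iota(y)x^{-1}$, for $x\in G$ and $y\in G'$ independent and uniform. Applying (\ref{eq:pull}) for each $x$ gives $\nu(H^2)\ge\eta$. Sphericity gives $0\le a_\delta\le1/d_\delta$. Put $\kappa=\log(2L^2/\eta)$, which is at most $\sqrt{r/3}$ if $C_1$ is large. By Proposition~\ref{prop:dim}, $c_\delta>\kappa$ implies $d_\delta\ge e^\kappa$. Proposition~\ref{prop:test} now gives the required bound in $G$, with a larger absolute constant in place of $C$. Five such steps complete the proof.
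\end{proof}

\begin{definition}
A function $f\in L^1(G)$ is called integral if every $\phi_f(\delta)$ is diagonalizable with integer eigenvalues. Its rank is $R(f)=\sum_\delta d_\delta\rank\phi_f(\delta)$.
\end{definition}
By the Riemann-Lebesgue lemma an integral function has a finite Fourier series. The number $R(f)$ is the rank of convolution by $f$. Every idempotent is integral, and every nonzero integral function has $\|f\|_1\ge1$.

To pass from functions to sets we use Tao's noncommutative Balog-Szemer\'edi-Gowers theorem~\cite[Theorems 5.2 and 4.6]{tao}. It states the following. \textit{If $A\subset G$ is open and nonempty, $Q\ge2$, and $\|1_A*1_A\|_2^2\ge\mu(A)^3/Q$, then there is a $Q^C$-approximate subgroup $H$ with $\mu(H)\le Q^C\mu(A)$.} The constant does not depend on $G$. Tao does not require $e\in H$, which is arranged by replacing $H$ with $H^2$.

\begin{theorem}\label{th:idem}
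There is an absolute constant $r_0$ such that, if $G$ has min-rank at least $r\ge r_0$, every nonzero integral function on $G$ satisfies
$$
\|f\|_1\ge\min\Big\{R(f)^{\frac12-\frac{53}{\log r}},\ \exp(r^{1/11})\Big\}.
$$
\end{theorem}
\begin{proof}
Write $K=\|f\|_1$ and $R=R(f)$, and assume $K\le\exp(r^{1/11})$. The squared Euclidean norm of a matrix dominates the sum of the squared moduli of its eigenvalues. So (\ref{eq:pw}) gives
$$
\|f\|_\infty\le KR,\qquad\|f\|_2^2\ge R,\qquad\|f*f\|_2^2\ge R.
$$
Let $A=\{|f|>R/(16K^3)\}$. This is an open set with $\mu(A)\le16K^4/R$. Put $f_1=f1_A$ and $f_2=f-f_1$. Then $\|f_2\|_2^2\le R/(16K^2)$, and
$$
\|f*f-f_1*f_1\|_2\le2K\|f_2\|_2\le\sqrt R/2.
$$
Thus $\|f_1*f_1\|_2^2\ge R/4$. Since $|f_1|\le KR\,1_A$,
$$
\|1_A*1_A\|_2^2\ge\frac1{4K^4R^3}\ge\frac{\mu(A)^3}{2^{14}K^{16}}.
$$
Tao's theorem provides an $L$-approximate subgroup of measure at most $L/R$, with $L=(2K)^C\ge3$. As $\log L\le Cr^{1/11}$, Proposition~\ref{prop:approx} applies for large $r$. It yields
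$$
\log R\le Cr^{5/11}<\sqrt r.
$$

This rough bound improves itself. If $\phi_f(\delta)\ne0$ then $d_\delta\le R$. Proposition~\ref{prop:dim} then excludes $c_\delta\ge\sqrt r$, and gives $c_\delta\le\kappa=12\log R/\log r$. By Proposition~\ref{prop:hyper},
$$
\sqrt R\le\|f\|_2\le81^\kappa K\le R^{53/\log r}K,
$$
as required.
\end{proof}

The exponent $1/2$ cannot be increased, since every self-adjoint idempotent has $\|f\|_1\le\|f\|_2=\sqrt{R(f)}$. Some ceiling is also necessary. On $SU(n)$ the idempotents $\binom{n+k-1}k\bar g_{11}^{\,k}$ have unbounded rank, while their norms are below $2^{n-1}$ by formula (\ref{eq:l1}) below.

\section{Generic decompounding}\label{sec:dec}
We use the observation model of~\cite{sllm}. One sees copies of $Z=MY(T)$, where $M$ is independent Brownian noise of known variance. Then
\begin{equation}\label{eq:model}
\phi_Z(\delta)=\phi_M(\delta)\exp\big(\tau(\phi_p(\delta)-I)\big)
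\end{equation}
with $\phi_M(\delta)$ a positive scalar matrix. We call $p$ \textit{identifiable at $\tau$} if no other jump distribution $q$ gives the same law of $Z$. The two laws agree exactly when $\exp(\tau\phi_q)=\exp(\tau\phi_p)$. In that case $\tau q\le\sum_{k\ge1}\tau^kp^{*k}/k!$, so $q$ also has a density.

\subsection{Typology of ambiguities}
Let $\mathcal P$ be the space of continuous probability densities, with the uniform norm. Two kinds of ambiguity have to be distinguished. The first comes from a coincidence between eigenvalues. Call $p$ \textit{resonant at $\tau$} if, for some $\delta$, two eigenvalues of $\tau\phi_p(\delta)$ differ by a nonzero element of $2\pi i\Z$.

Resonance is exceptional. It requires $\tau\phi_p(\delta)$ to have operator norm at least $\pi$. Near a given density, and for bounded $\tau$, only finitely many $\delta$ are therefore concerned. So nonresonance is an open condition, and each $p$ is resonant at finitely many points of any bounded interval. Moreover $(1-\varepsilon)p+\varepsilon$ is resonant at $\tau$ exactly when $p$ is resonant at $(1-\varepsilon)\tau$. Hence the nonresonant densities form a dense open subset of $\mathcal P$. Inverse invariant and conjugate invariant densities are never resonant.

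The second kind of ambiguity cannot be removed by perturbation.
\begin{definition}
A commuting pair of mass $\tau$ consists of distinct nonnegative $a,b\in L^1(G)$, each of integral $\tau$, with $a*b=b*a$ and $\exp\phi_a=\exp\phi_b$. The critical intensity $\tau_*(G)$ is the infimum of the masses of commuting pairs.
\end{definition}
For such a pair $\exp\phi_{b-a}=I$. Therefore
\begin{equation}\label{eq:int}
f=\frac{b-a}{2\pi i}\ \text{ is integral},\qquad R(f)\ge D(G),\qquad\tau\ge\pi\|f\|_1.
\end{equation}
The next proposition shows that $\tau_*(G)$ is the threshold described in the introduction. Its first part uses an observation of Hille~\cite{hi}.

\begin{proposition}\label{prop:dich}
The following hold for $\tau>0$.
\begin{enumerate}
\item If $\tau<\tau_*(G)$, every density which is nonresonant at $\tau$ is identifiable at $\tau$.
\item If $\tau>\tau_*(G)$, there is a nonempty open subset of $\mathcal P$ none of whose elements is identifiable at $\tau$.
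\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $A=\tau\phi_p(\delta)$ and $B=\tau\phi_q(\delta)$, with $e^A=e^B$. The exponential is injective near the spectrum of $A$, so $A$ is a polynomial in $e^A$ and commutes with $B$. If $q\ne p$, then $\tau p$ and $\tau q$ form a commuting pair of mass $\tau$, which is impossible.

2. Take a commuting pair $a,b$ of mass $\tau-2\eta$, with $\eta>0$. Let $h=b-a$ and $\Gamma=\{\delta:\phi_h(\delta)\ne0\}$. This set is finite, stable under complex conjugation, and omits $\delta_0$. Let $\Lambda_a$ and $\Lambda_h$ be the unions over $\Gamma$ of the spectra of $\phi_a(\delta)$ and of $\phi_h(\delta)$. Choose $0<\varepsilon<1$ so small that $\varepsilon\|h\|_\infty\le\eta$ and the sets $\Lambda_a+\varepsilon\zeta$, $\zeta\in\Lambda_h$, are disjoint. Let $\Psi$ be the holomorphic function equal to $\zeta$ near $\Lambda_a+\varepsilon\zeta$, for each $\zeta$. It commutes with complex conjugation.

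Put $a_1=a+\varepsilon h+2\eta$. This function has integral $\tau$, and both $a_1$ and $a_1+h$ are at least $\eta$. Since $\phi_a(\delta)$ preserves the eigenspaces of $\phi_h(\delta)$, we have $\Psi(\phi_{a_1}(\delta))=\phi_h(\delta)$ on $\Gamma$. For real $a'$ close to $a_1$ in $L^1$, define $h[a']$ by the coefficients $\Psi(\phi_{a'}(\delta))$ on $\Gamma$ and $0$ elsewhere. Then $h[a']$ is real and commutes with $a'$, and $\exp\phi_{h[a']}=I$. It depends continuously on $a'$, from $L^1$ to the uniform norm, and $h[a_1]=h$.

Now let $a_2=a_1*k$, where $k\in\mathcal P$ is concentrated near $e$. We have $a_2+h*k\ge\eta$, and both $h*k$ and $h[a_2]$ are uniformly close to $h$. So for all $p\in\mathcal P$ near $a_2/\tau$, the function $p+h[\tau p]/\tau$ is a density. It differs from $p$ and gives the same law of $Z$.
\end{proof}

\subsection{A highest weight construction}
Absolutely continuous examples of non-uniqueness on the circle appear in~\cite{ns}. To obtain commuting pairs on any group, we use a highest weight coefficient in place of a character of the circle. Let $\delta\ne\delta_0$, let $v\in V_\delta$ be a unit highest weight vector, and put $u(g)=v^\dagger U^\delta(g)v$. Write $d(\xi)=\prod_{\alpha>0}\langle\xi+\rho,\alpha\rangle/\langle\rho,\alpha\rangle$ for Weyl's dimension polynomial.

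\begin{proposition}\label{prop:upper}
The positive and negative parts of $h=4\pi d_\delta\im u$ form a commuting pair of mass
$$
4d_\delta\|u\|_1=\frac{4d_\delta}{d(\delta/2)}\le4\sqrt{d_\delta}.
$$
\end{proposition}
\begin{proof}
For $t$ in the maximal torus, $u(tg)=u(gt)=\chi(t)u(g)$, where $\chi$ is a nontrivial character. By Schur orthogonality, $w=d_\delta\bar u$ and $\bar w$ are idempotents. As $\chi^2\ne1$, we have $w*\bar w=\bar w*w=0$. Since $h=2\pi i(w-\bar w)$, it follows that $\exp\phi_h=I$.

Choose $t$ with $\chi(t)=-1$. Translation by $t$ on either side fixes $|h|$ and changes the sign of $h$. Hence $|h|*h=h*|h|=0$, and $(|h|\pm h)/2$ form a commuting pair of mass $\|h\|_1/2$. The law of $u$ is invariant under rotations of $\C$, so $\|\im u\|_1=\|\re u\|_1=\frac2\pi\|u\|_1$. Also $\|u\|_1\le\|u\|_2=d_\delta^{-1/2}$.

It remains to compute $\|u\|_1$. The function $u^k$ is the highest weight coefficient for $k\delta$, so $\int|u|^{2k}d\mu=1/d(k\delta)$. These are also the moments of $\prod_\alpha\xi_\alpha^{\langle\delta,\alpha\rangle/\langle\rho,\alpha\rangle}$, with the $\xi_\alpha$ independent and uniform on $[0,1]$. This product therefore has the law of $|u|^2$. Its moment of order $1/2$ gives
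\begin{equation}\label{eq:l1}
\|u\|_1=1/d(\delta/2),
\end{equation}
which completes the proof.
\end{proof}

\subsection{The value of the critical intensity}
Theorem~\ref{th:idem} shows that this construction is optimal up to a constant on every group, and exactly optimal on the large classical groups.

\begin{theorem}\label{th:main}
There are absolute constants $c>0$ and $n_0$ for which the following hold.
\begin{enumerate}
\item For every nontrivial compact connected Lie group,
$$
c\sqrt{D(G)}\le\tau_*(G)\le4\sqrt{D(G)}.
$$
\item For $n\ge n_0$,
$$
\tau_*(SU(n))=2\sqrt\pi\,\frac{\Gamma(n+1)}{\Gamma(n+\frac12)},\qquad\tau_*(Sp(n))=\tau_*(SU(2n)),
$$
$$
\tau_*(SO(n))=\tau_*(Spin(n))=2\sqrt\pi\,\frac{n\,\Gamma(n-1)}{(n-1)\,\Gamma(n-\frac32)}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
1. The upper bound is Proposition~\ref{prop:upper}. Write $D=D(G)$. By (\ref{eq:int}) we always have $\tau_*(G)\ge\pi$, which suffices when $D$ is bounded. If $G$ is not semisimple then $D=1$. Otherwise let $r$ be the least rank of a simple ideal. The adjoint action on that ideal gives $D\le4r^2$, so we may assume $r$ large. Then $D^{53/\log r}\le e^{159}$ and $\exp(r^{1/11})\ge\sqrt D$. The lower bound follows from (\ref{eq:int}) and Theorem~\ref{th:idem}.

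2. Let $\delta$ be the standard representation, and $u$ as above. The dimensions of symmetric powers and of spaces of spherical harmonics give
$$
d(s\delta)=\frac{\Gamma(s+d_\delta)}{\Gamma(s+1)\Gamma(d_\delta)},\qquad
d(s\delta)=\frac{(2s+n-2)\,\Gamma(s+n-2)}{\Gamma(s+1)\Gamma(n-1)},
$$
the first for $SU(n)$ and $Sp(n)$, the second for the orthogonal groups. The stated values are thus equal to $4d_\delta\|u\|_1$, and are upper bounds by Proposition~\ref{prop:upper}.

Suppose a commuting pair $a,b$ has mass $\tau<4d_\delta\|u\|_1$, and let $h=b-a$. Then $f=h/(2\pi i)$ has norm at most $2\sqrt{d_\delta}$. For large $n$, Theorem~\ref{th:idem} gives $R(f)\le n^{3/2}$. It is classical that, for large $n$, a nontrivial irreducible representation other than $\delta$ and its dual has dimension at least $n(n-1)/2$. So $h$ is a real linear function of the matrix entries. It is determined by $F=\phi_h(\delta)$, which has a nonzero eigenvalue in $2\pi i\Z$.

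For $SU(n)$ and $Sp(n)$ we have $h(g)=2d_\delta\re\tr(Fg^\dagger)$, with complex or quaternionic $n\times n$ matrices. By the singular value decomposition, a two-sided translation of $h$ makes $F$ diagonal with $F_{11}\ge2\pi$. For $SU(n)$ the determinants are absorbed in the last diagonal entry. Averaging over right translations by the stabilizer of the first basis vector leaves $2d_\delta F_{11}\re g_{11}=2d_\delta F_{11}\re u$.

For the orthogonal groups, $h(g)=n\tr(Fg^\dagger)$ with $F$ real. After a conjugation, the first two basis vectors span an invariant plane on which $F$ has eigenvalues $\pm2\pi ik$, $k\ge1$. The corresponding block is
$$
\begin{pmatrix}x&y-\beta\\y+\beta&-x\end{pmatrix},\qquad\beta^2=(2\pi k)^2+x^2+y^2.
$$
Average $h$ over left and right translations by $SO(n-2)$, and over conjugation by $SO(2)$. What remains is $n\beta(g_{21}-g_{12})=\pm2d_\delta\beta\im u$.

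Averaging does not increase the $L^1$ norm. In every case, then,
$$
2\tau\ge\|h\|_1\ge4\pi d_\delta\cdot\tfrac2\pi\|u\|_1=8d_\delta\|u\|_1,
$$
a contradiction.
\end{proof}

The proof of the first part also shows that the infimum of the norms of nonconstant idempotents in $L^1(G)$ is of order $\sqrt{D(G)}$.

\subsection{Convergence of estimates}
Below the critical intensity, the symmetry hypothesis can be removed from estimation by a standard minimum distance argument. For a jump distribution $q$, let $\Phi_q$ be the right hand side of (\ref{eq:model}) with $q$ in place of $p$. Given observations $Z_1,\ldots,Z_n$, let $\hat\Phi_n(\delta)=\frac1n\sum_mU^\delta(Z_m)$. Fix weights $w_\delta>0$ with $\sum w_\delta d_\delta=1$, and put $\|\Phi\|_w^2=\sum w_\delta|\Phi(\delta)|^2$. The map $q\mapsto\Phi_q$ is continuous on the weakly compact set of probability measures. Let $\hat q_n$ be a measurable minimizer of $\|\Phi_q-\hat\Phi_n\|_w$.

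\begin{proposition}
If $0<\tau<\tau_*(G)$ and $p$ is nonresonant at $\tau$, then $\phi_{\hat q_n}(\delta)-\phi_p(\delta)=O_{\mathbb P}(n^{-1/2})$ for each $\delta$.
\end{proposition}
\begin{proof}
We have $\mathbb E\|\hat\Phi_n-\Phi_p\|_w^2\le1/n$, so $\mathbb E\|\Phi_{\hat q_n}-\Phi_p\|_w^2\le4/n$. By compactness and Proposition~\ref{prop:dich}, $\hat q_n\to p$ weakly, in probability. The differential of $\exp$ at $\tau\phi_p(\delta)$ has eigenvalues $(e^\alpha-e^\beta)/(\alpha-\beta)$, read as $e^\alpha$ if $\alpha=\beta$, where $\alpha,\beta$ run over the spectrum. By nonresonance none vanishes. The inverse function theorem gives the rate.
\end{proof}

These coefficients can be inserted in the truncated Fourier series of~\cite{sllm}, which then converges to a square integrable $p$ in the same sense as there.

\section{Decompounding on $SO(3)$ and chiral scattering}\label{sec:so3}
In the scattering model of~\cite{sllm}, $p$ is the phase function of a layer and $\tau$ is its optical thickness, that is, its thickness in mean free paths. There $p$ depends only on the second of the $ZYZ$ Euler angles $(\varphi,\theta,\psi)$. Symmetry around the direction of propagation allows a larger class. Call $p$ \textit{axially symmetric} if it is invariant under conjugation by rotations about the third axis. Then $p$ is a function of
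$$
t=\cos^2(\theta/2)\qquad\text{and}\qquad\omega=\varphi+\psi.
$$
The angle $\omega$ measures the twist of the transverse frame, so this class includes scatterers with a preferred handedness. We suppose that the whole rotation $Y(T)$ is observed.

Proposition~\ref{prop:upper}, applied to the standard representation, gives the phase functions
\begin{equation}\label{eq:chiral}
p_\pm=\pi(1+\cos\theta)\max(0,\pm\sin\omega).
\end{equation}
They are mirror images of each other, and cannot be distinguished at optical thickness $6$. No thinner layer has such an ambiguity.

\begin{proposition}\label{prop:so3}
The compounding transformation is injective on axially symmetric densities on $SO(3)$ if and only if $0<\tau<6$.
\end{proposition}
\begin{proof}
For $\tau\ge6$ use $(6p_\pm+\tau-6)/\tau$. Conversely, let $p\ne q$ be axially symmetric and give the same law, and put $h=\tau(q-p)$. It suffices to prove $\|h\|_1\ge12$.

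In the Wigner basis the coefficients of $p$ and $q$ are diagonal. So each $\phi_h(j)$ is diagonal with entries in $2\pi i\Z$. The entries of indices $\pm m$ are complex conjugate, and that of index $0$ vanishes. For $m\ge0$,
$$
U^j_{mm}=e^{-im\omega}\,t^mP^{(0,2m)}_{j-m}(2t-1),
$$
where the Jacobi polynomial has leading coefficient $\binom{2j}{j-m}$ in $t$. Under $\mu$ the variables $t$ and $\omega$ (modulo $2\pi$) are independent and uniform.

Take the largest $m\ge1$ for which some $\phi_h(j)_{mm}\ne0$, then the largest such $j$, and put $k=j-m$. For fixed $t$, $h$ is a real trigonometric polynomial in $\omega$, with top term $2|h_m(t)|\cos(m\omega+\alpha)$. The sign of this cosine is orthogonal to the lower terms. So the mean of $|h|$ over $\omega$ is at least $\frac4\pi|h_m(t)|$. It follows that
$$
\|h\|_1\ge8J,\qquad J=(2j+1)\binom{2j}k\int_0^1t^m|Q(t)|\,dt,
$$
for some monic polynomial $Q$ of degree $k$. We show that $J\ge3/2$.

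If $k=0$ then $J=(2m+1)/(m+1)\ge3/2$.

If $k=1$, integrate $t^mQ$ against the sign of $t-t_0$, where $t_0^{m+1}=1/2$. The result is $(1-t_0)/(m+2)$. Since $(m+1)(1-t_0)\ge1/2$, we get $J\ge(2m+3)/(m+2)>3/2$.

If $k\ge2$, put $l=2j+2$, $y=(k+1)/l$ and $x=1-y>y$. On $[(x-y)^2,1]$ substitute $t=|x+ye^{i\xi}|^2$, $0\le\xi\le\pi$, so that $|dt|=2xy\sin\xi\,d\xi$. By Jensen's formula, the geometric means over $\xi$ of $t$ and of $2\sin\xi$ are $x^2$ and $1$. That of $|t-\zeta|$ is at least $xy$ for every $\zeta\in\C$. The integral in $J$ is therefore at least $\pi x^{2m}(xy)^{k+1}$. Thus
$$
J\ge\pi\,lxy\binom l{ly}x^{lx}y^{ly}\ge\pi\sqrt{lxy/8},
$$
by the bound $\binom l{ly}x^{lx}y^{ly}\ge(8lxy)^{-1/2}$ of~\cite[Ch.~10, Lemma 7]{ms}. As $ly\ge3$ and $lx\ge5$, we have $lxy\ge15/8$. Hence $J\ge\pi\sqrt{15}/8>3/2$.
\end{proof}

\section{Conclusion}
Without a symmetry hypothesis, decompounding of a generic density is possible up to a critical intensity. This intensity was found to be of order $\sqrt{D(G)}$ on every compact connected Lie group. On the large classical groups it is attained by a construction in the standard representation, which gave its exact value.

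The constants $r_0$ and $n_0$ provided by the proof are very large, and the ceiling $\exp(r^{1/11})$ in Theorem~\ref{th:idem} is unlikely to be optimal. We have not determined $\tau_*$ for semisimple groups of small rank. For $SO(3)$ the formula of Theorem~\ref{th:main} would give $6$. This is an upper bound by (\ref{eq:chiral}), and Proposition~\ref{prop:so3} proves it exact under axial symmetry. Whether it is exact in general remains open.

\end{document}
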